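\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem*{theorem*}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\xb}{\mathbf{x}}
\newcommand{\zb}{\mathbf{z}}
\newcommand{\cb}{\mathbf{c}}
\newcommand{\hb}{\mathbf{h}}
\newcommand{\vb}{\mathbf{v}}
\newcommand{\wb}{\mathbf{w}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\Bs}{B^s_{p,q}}
\newcommand{\Conv}{\mathrm{Conv}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\clip}{clip}
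\DeclareMathOperator{\logit}{logit}

\title{Besov Approximation and Classification on Manifolds by Convolutional Residual Networks: A Short Proof Using Running Maxima}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Liu, Chen, Zhao and Liao proved two guarantees for convolutional residual networks (ConvResNets) on a $d$-dimensional manifold in $\RR^D$: (1) $O(\varepsilon^{-d/s})$ residual blocks approximate a Besov function of smoothness $s$ uniformly within $\varepsilon$, and (2) empirical logistic risk minimization has excess risk $n^{-\frac{s}{2s+2(s\vee d)}}$ up to logarithms. We give a short proof of both. Local polynomials are joined by a maximum, which a residual block updates exactly, and charts are selected by an exact piecewise linear identity. The risk bound then follows from Hoeffding's inequality. We quote no theorem on neural networks, splines or nonlinear approximation. The argument also relaxes the condition $s\ge d/p+1$ to $s>d/p$, reduces the number of channels from $O(D)$ to $O(1)$, and keeps all weights bounded.
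\end{abstract}

\section{Introduction}

A common explanation for the performance of deep networks in high dimension is that the data have few degrees of freedom. Liu, Chen, Zhao and Liao \cite{LCZL} made this precise for convolutional residual networks (ConvResNets). In their model the data lie on a compact $d$-dimensional manifold $\cM\subset\RR^D$ and the target belongs to a Besov space $\Bs(\cM)$. The exponents in their approximation and classification rates involve $d$ but not $D$.

Their proof is long. It expands the target in B-splines on each chart, and approximates the splines, the distance to the center of the chart, an indicator of that distance, and the resulting products. The subnetworks are then converted, composed, stacked and rescaled. The classification bound needs a further truncation analysis and a localized empirical process argument.

In this paper we prove the same results without these constructions. Theorems \ref{thm.approx} and \ref{thm.class} can be summarized as follows.

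\begin{theorem*}[informal]
Let $0<p,q\le\infty$ and $s>d/p$.
\begin{enumerate}
\item Every function in a ball of $\Bs(\cM)$ is uniformly within $\varepsilon$ of a ConvResNet with $O(\varepsilon^{-d/s})$ blocks of depth $D+O(\log(2/\varepsilon))$. The number of channels and the weights are $O(1)$.
\item If the conditional class probability lies in such a ball, the empirical logistic risk minimizer over a suitable ConvResNet class has expected excess risk $O\big(Dn^{-\frac{s}{2s+2(s\vee d)}}\log^2n\big)$.
\end{enumerate}
\end{theorem*}

The proof rests on three observations. Write $t_+=\max(t,0)$.
\begin{itemize}
\item A residual block computes a maximum, since $Y+(u-Y)_+=\max(Y,u)$. A term in a maximum is switched off by \emph{subtracting} a penalty. The penalty need not be accurate, only large enough. Hence local polynomials need not fit together and need no cutoff factors.
\item The difference $\|\xb-\cb\|_2^2-\|\xb-\cb'\|_2^2$ is affine in $\xb$. One ReLU layer therefore gives a penalty that selects a chart with no error.
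\item The classification exponent above is exactly what Hoeffding's inequality gives when combined with the crudest covering bound, which is quadratic in the total depth.
\end{itemize}

\begin{table}[ht]
\centering\small
\caption{Ingredients of the two proofs.}\label{tab}
\begin{tabular}{p{2.7cm}p{6.3cm}p{5.3cm}}
\toprule
Task & Liu et al.\ \cite{LCZL} & This paper\\
\midrule
Select a chart & approximate distance, indicator and product; boundary error estimate & the identity \eqref{eq.chart}\\
Use smoothness & quoted $N$-term B-spline theorem & a count of dyadic cubes\\
Build the network & conversion, composition, stacking and rescaling of CNNs & one lemma about one block\\
Fit the log-odds & truncation and uniform approximation & monotone interpolation\\
Bound the risk & variance bound, bracketing, peeling & Hoeffding's inequality on a net\\
\bottomrule
\end{tabular}
\end{table}

\textbf{Related work.} The closest work is \cite{LCZL}, from which we take the setting, the atlas and the decomposition by a partition of unity. It builds on the manifold construction of \cite{Chen}, the B-spline networks of \cite{Suzuki} and the ConvResNet theory of \cite{Oono}. Zhang et al.\ \cite{ZZ} follow the same approximation method for overparameterized networks, assuming that the log-odds is a Besov function. For feedforward networks on a cube, more elaborate arguments give sharper approximation rates \cite{Siegel,Yang} and, for H\"older classes, nearly optimal logistic rates \cite{ZSZ}. Recent results on manifolds treat other convolutional architectures \cite{ZhouShi} and Gaussian kernels \cite{Lei}.

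The individual devices below have precedents. Adaptive dyadic subdivision goes back to Birman and Solomjak \cite{BS}; see \cite{DeVore} for a survey and \cite{LCL} for a use with networks. A maximum of functions penalized by distance is McShane's extension formula \cite{McShane}, which is used for ReLU approximation of Lipschitz functions in \cite{Beck}. Running maxima of affine functions appear in \cite{Hanin} and, for residual networks, in \cite[Example D.2]{Park}. Comparing squared distances is the usual description of Voronoi cells, and affine scores are used for a related chart selection in \cite{Fukumizu}. Lemma \ref{lem.poly} is Yarotsky's construction \cite{Yarotsky}, and Lemma \ref{lem.block} computes inner products by shifting, as in \cite{Oono}. Our contribution is the way these devices are combined: one penalized maximum handles both high-order Besov approximation and chart selection. Table \ref{tab} lists what this replaces.

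Section \ref{sec.pre} states the classical facts we use, and Section \ref{sec.theory} states the theorems. Section \ref{sec.proof} proves Theorem \ref{thm.approx}, and Section \ref{sec.concl} concludes. Appendix \ref{app.class} proves Theorem \ref{thm.class}, and Appendix \ref{app.lemmas} proves the four lemmas.

\section{Preliminaries}\label{sec.pre}

\textbf{Notations:} We write $a\vee b=\max(a,b)$ and $\clip_{[a,b]}(t)=a+(t-a)_+-(t-b)_+$. The constants $c,C>0$ and those in $O(\cdot)$ depend only on the surface area of $\cM$ and on the quantities $d,s,p,q,c_0,\tau,B$ in Assumptions \ref{as.M} and \ref{as.f}. They never depend on $\varepsilon,n,D,K$ or the target function.

\subsection{Manifolds and tangent charts}\label{sec.manifold}

Let $\cM\subset\RR^D$ be a compact smooth $d$-dimensional submanifold without boundary. Its reach $\tau$ is the largest number such that every point at distance less than $\tau$ from $\cM$ has a unique nearest point in $\cM$. Let $T_\xb$ be the tangent space at $\xb$, regarded as a linear subspace. For $\xb,\xb'\in\cM$,
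\begin{equation}\label{eq.reach}
\dist(\xb'-\xb,T_\xb)\le\frac{\|\xb'-\xb\|_2^2}{2\tau},
\qquad
\sin\frac{\angle(T_\xb,T_{\xb'})}{2}\le\frac{\|\xb'-\xb\|_2}{2\tau},
\end{equation}
where $\angle$ is the largest principal angle. See \cite[Theorem 4.18]{Federer} and \cite{BLW}, respectively. These inequalities have the following standard consequence (Appendix \ref{app.inj}).

\begin{lemma}\label{lem.inj}
For $\cb\in\cM$, orthogonal projection onto $T_\cb$ is injective on $\{\xb\in\cM:\|\xb-\cb\|_2<\tau\}$.
\end{lemma}

Fix $\omega=\tau/4$; any fixed fraction of $\tau$ up to $\tau/2$ would do. Let $\cb_1,\dots,\cb_m$ be a maximal $\omega$-separated subset of $\cM$. The open balls of radius $\omega/2$ about these points are disjoint, and each meets $\cM$ in volume at least $c\,\omega^d$ \cite[Lemma 5.3]{NSW}. Hence $m=O(1)$. Let the columns of $V_i\in\RR^{D\times d}$ be an orthonormal basis of $T_{\cb_i}$, and put
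\[
U_i=\{\xb\in\cM:\|\xb-\cb_i\|_2<\omega\},\qquad
\phi_i(\xb)=\tfrac1{2\omega}V_i^\top(\xb-\cb_i)+(\tfrac12,\dots,\tfrac12)^\top .
\]
The sets $U_i$ cover $\cM$, and $\phi_i(U_i)\subset[0,1]^d$. Fix a smooth partition of unity $\{\rho_i\}$ with $\operatorname{supp}\rho_i\subset U_i$.

\subsection{Besov functions}

Let $0<p,q\le\infty$, $d/p<s<\infty$ and $r=\lfloor s\rfloor+1$. Let $\Delta_\hb^r$ be the $r$-th difference with step $\hb$, and put $w(g,t)=\sup_{\|\hb\|_2\le t}\|\Delta^r_\hb g\|_{L^p(\RR^d)}$. Define
\[
\|g\|_{\Bs(\RR^d)}=\|g\|_{L^p}+\|t^{-s}w(g,t)\|_{L^q((0,\infty),dt/t)},\qquad
\|f\|_{\Bs(\cM)}=\sum_{i=1}^m\|(f\rho_i)\circ\phi_i^{-1}\|_{\Bs(\RR^d)},
\]
where $(f\rho_i)\circ\phi_i^{-1}$ is extended by zero outside $\phi_i(U_i)$. As in the proof in \cite{LCZL}, the norm is measured in the tangent charts. Another atlas or partition of unity gives an equivalent quasi-norm \cite[Chapter 7]{T92}, and so only changes the constant $c_0$ below.

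We use two classical facts. The first is the Sobolev embedding \cite[Sections 2.5.12 and 2.7.1]{T83}. Put $\gamma=\frac12\min(1,s-d/p)$. There is $\Gamma=O(1)$ such that $\|g\|_{\Bs(\RR^d)}\le c_0$ implies
\begin{equation}\label{eq.holder}
|g(\zb)|\le\Gamma,\qquad |g(\zb)-g(\zb')|\le\Gamma\|\zb-\zb'\|_1^\gamma\qquad(\zb,\zb'\in\RR^d).
\end{equation}
Here and below, Besov functions are identified with their continuous representatives.

The second is Whitney's inequality on a single cube, in averaged form \cite[Theorem A.1]{HN}. If $0<p<\infty$, $g$ is continuous on $\RR^d$ and $Q$ is a cube of side $\ell$, then
\begin{equation}\label{eq.whitney}
\min_{\deg P<r}\int_Q|g-P|^p\le C\ell^{-d}\int_{\|\hb\|_2\le\ell}\int_Q|\Delta_\hb^rg(\zb)|^p\,d\zb\,d\hb,
\end{equation}
where $P$ ranges over polynomials and $C$ depends only on $d,r,p$.

\subsection{Convolutional layers and residual blocks}

A filter $\cW\in\RR^{J'\times K\times J}$ of size $K$ acts on a matrix $Z\in\RR^{D\times J}$ by
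\[
(\cW*Z)_{t,j}=\sum_{k=1}^K\sum_{l=1}^J\cW_{j,k,l}Z_{t+k-1,l},
\]
where rows beyond the $D$-th are zero. Columns are called channels. A layer is a map $Z\mapsto(\cW*Z+Z_0)_+$ with a bias matrix $Z_0\in\RR^{D\times J'}$. A residual block is a map $Z\mapsto Z+F(Z)$, where $F$ is a composition of layers. A block whose parameters all vanish is the identity.

\section{Theory}\label{sec.theory}

\subsection{Network classes}

We use the classes of \cite{LCZL}. A member of $\cC^{\Conv}(M,L,J,K,\kappa)$ appends zero channels to its input and then applies $M$ residual blocks. Each block has at most $L$ layers, at most $J$ channels, filters of size at most $K$, and parameters in $[-\kappa,\kappa]$.

The class $\cC(M,L,J,K,\kappa_1,\kappa_2)$ consists of the functions $\langle W,\Phi(\cdot)\rangle+b$ with $\Phi\in\cC^{\Conv}(M,L,J,K,\kappa_1)$, where $b$ and the entries of $W$ lie in $[-\kappa_2,\kappa_2]$. There is no sparsity constraint.

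\subsection{Approximation theory}

\begin{assumption}\label{as.M}
$\cM\subset[-B,B]^D$ is a manifold as in Section \ref{sec.manifold}, with reach $\tau>0$.
\end{assumption}

\begin{assumption}\label{as.f}
$0<p,q\le\infty$, $d/p<s<\infty$, and $\|f^*\|_{\Bs(\cM)}\le c_0$.
\end{assumption}

\begin{theorem}\label{thm.approx}
Let Assumption \ref{as.M} hold, and let $\varepsilon\in(0,1)$ and $2\le K\le D$. There are
\[
M=O(\varepsilon^{-d/s}),\qquad L=D+O(\log(2/\varepsilon)),\qquad J=O(1),\qquad\kappa_1=O(1),\qquad\kappa_2=1
\]
such that every $f^*$ satisfying Assumption \ref{as.f} admits $\bar f\in\cC(M,L,J,K,\kappa_1,\kappa_2)$ with $\|\bar f-f^*\|_{L^\infty(\cM)}\le\varepsilon$.
\end{theorem}

This contains \cite[Theorem 1]{LCZL}, which assumes $s\ge d/p+1$ and allows $J=O(D)$ and $\log\kappa_2=O(\log^2(1/\varepsilon))$. The bound $B$ is not listed among the constants in that statement, but it enters the construction there through weights of size $B^2$. In Theorem \ref{thm.approx} it affects only $\kappa_1$.

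\subsection{Statistical theory}

\begin{assumption}\label{as.data}
The pairs $(\xb_i,y_i)$, $1\le i\le n$, are independent copies of $(\xb,y)\in\cM\times\{-1,1\}$. The function $\eta(\xb)=\mathbb P(y=1\mid\xb)$ satisfies Assumption \ref{as.f} in place of $f^*$.
\end{assumption}

The logistic risk and its empirical version are
\[
\cE(f)=\EE\log(1+e^{-yf(\xb)}),\qquad\cE_n(f)=\frac1n\sum_{i=1}^n\log(1+e^{-y_if(\xb_i)}).
\]
The least risk $\cE^*$ is attained by the possibly infinite function $\logit\eta$, where $\logit t=\log\frac t{1-t}$. Following \cite{LCZL}, let $\cC^{(n)}$ consist of the compositions $f=\bar g_2\circ\bar h\circ\bar g_1\circ\bar\eta$ with $\|f\|_{L^\infty(\cM)}\le R$ and
\begin{align*}
\bar\eta&\in\cC^{\Conv}(M_1,L_1,J_1,K,\kappa_1),&\bar g_1&\in\cC^{\Conv}(1,4,8,1,\kappa_2),\\
\bar h&\in\cC^{\Conv}(M_2,L_2,J_2,1,\kappa_1),&\bar g_2&\in\cC(1,3,8,1,\kappa_3,1).
\end{align*}
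Let $\widehat f_n$ minimize $\cE_n$ over $\cC^{(n)}$.

\begin{theorem}\label{thm.class}
Let Assumptions \ref{as.M} and \ref{as.data} hold, let $n\ge2$ and $2\le K\le D$, and put $\alpha=\frac s{2s+2(s\vee d)}$. There is a choice of
\begin{gather*}
M_1=O(n^{\alpha d/s}),\quad M_2=O(n^\alpha),\quad L_1=D+O(\log n),\quad L_2=O(\log n),\\
J_1,J_2,\kappa_1,\kappa_2,\kappa_3=O(1),\quad R=O(\log n),
\end{gather*}
independent of the distribution of $(\xb,y)$, for which
\[
\EE\,\cE(\widehat f_n)-\cE^*\le CDn^{-\alpha}\log^2n .
\]
\end{theorem}

All these sizes are within the bounds of \cite[Theorem 2]{LCZL}. The conclusion there is $O(D\log D\cdot n^{-\alpha}\log^4n)$, so that theorem follows as well.

\section{Proof of Theorem \ref{thm.approx}}\label{sec.proof}

It suffices to achieve error $6m\varepsilon$ for $\varepsilon\le1/2$, and then to replace $\varepsilon$ by $\varepsilon/(6m)$. There are four steps:
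\begin{enumerate}
\item Select each chart by subtracting a penalty.
\item Approximate by polynomials on dyadic cubes.
\item Join the polynomials by a maximum.
\item Compute the maxima with residual blocks.
\end{enumerate}

\noindent\textbf{Step 1: Exact chart selection.}
Let $g_i=(f^*\rho_i)\circ\phi_i^{-1}$, extended by zero outside $\phi_i(U_i)$. It has Besov norm at most $c_0$, so it satisfies \eqref{eq.holder}. Define affine functions $\psi_{ij}$ and penalties $\pi_i\ge0$ by
\[
\psi_{ij}(\xb)=\|\xb-\cb_i\|_2^2-\|\xb-\cb_j\|_2^2-\omega^2,\qquad
\pi_i(\xb)=\frac\Gamma{\omega^2}\sum_{j=1}^m\psi_{ij}(\xb)_+ .
\]
We claim that for all $\xb\in\cM$ and both signs $\sigma=\pm1$,
\begin{equation}\label{eq.chart}
\big(\sigma f^*(\xb)\rho_i(\xb)\big)_+=\big(\sigma g_i(\phi_i(\xb))-\pi_i(\xb)\big)_+ .
\end{equation}
\begin{itemize}
\item If $\|\xb-\cb_i\|_2<\omega$, then $\pi_i(\xb)=0$, and \eqref{eq.chart} holds by the definition of $g_i$.
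\item If $\omega\le\|\xb-\cb_i\|_2<2\omega$, then $\phi_i(\xb)\notin\phi_i(U_i)$ by Lemma \ref{lem.inj}. Thus $g_i(\phi_i(\xb))=0$, and both sides vanish.
\item If $\|\xb-\cb_i\|_2\ge2\omega$, choose $j$ with $\xb\in U_j$. Then $\psi_{ij}(\xb)\ge2\omega^2$, so $\pi_i(\xb)\ge\Gamma$, and both sides vanish.
\end{itemize}
Since $t=t_+-(-t)_+$ and $\sum_i\rho_i=1$, it follows that
\begin{equation}\label{eq.decomp}
f^*=\sum_{\sigma=\pm1}\sigma\sum_{i=1}^m(\sigma g_i\circ\phi_i-\pi_i)_+\qquad\text{on }\cM .
\end{equation}

\noindent\textbf{Step 2: Local polynomials.}
Let $g$ be one of the $2m$ functions $\sigma g_i$. We subdivide the unit cube until a polynomial fits $g$ on each piece. Appendix \ref{app.partition} counts the pieces.

\begin{lemma}\label{lem.partition}
Let $s>d/p$ and $\|g\|_{\Bs(\RR^d)}\le c_0$. Then $[0,1]^d$ is the union of $O(\varepsilon^{-d/s})$ closed dyadic cubes $Q$, each of side at least $\varepsilon^{C}$, with polynomials $P_Q$ of degree less than $r$ such that $|g-P_Q|\le\varepsilon$ on $Q$.
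\end{lemma}

Call a function of $O(1)$ variables \emph{small} if it is computed by a feedforward ReLU network of width $O(1)$ and depth $O(\log(1/\varepsilon))$ whose weights and biases are $O(1)$. The identity $t=t_+-(-t)_+$ carries a value through a layer. Hence sums and compositions of $O(1)$ small functions are small. The absolute value is small, and so is $\clip_{[a,b]}$ for $a,b=O(1)$. Multiplication by any fixed number of modulus at most $\varepsilon^{-C}$ is small, by repeated doubling. We need one more example (Appendix \ref{app.poly}).

\begin{lemma}\label{lem.poly}
A polynomial of degree less than $r$ that is $O(1)$ on $[0,1]^d$ is within $\varepsilon$ of a small function on $[0,1]^d$.
\end{lemma}

The affine map from $Q$ onto $[0,1]^d$ is small, and $|P_Q|\le\Gamma+1$ on $Q$. The two lemmas therefore give small functions $\widetilde P_Q$ with $|g-\widetilde P_Q|\le2\varepsilon$ on $Q$.

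\medskip
\noindent\textbf{Step 3: Joining the pieces by a maximum.}
Put $\lambda=\Gamma(\Gamma/\varepsilon)^{(1-\gamma)/\gamma}\le\varepsilon^{-C}$. Treating distances below and above $(\varepsilon/\Gamma)^{1/\gamma}$ separately in \eqref{eq.holder} gives
\[
|g(\zb)-g(\zb')|\le\varepsilon+\lambda\|\zb-\zb'\|_1 .
\]
For $\zb\in\RR^d$, let $\zb_Q\in Q$ be obtained by clipping each coordinate of $\zb$. The function
\[
u_Q(\zb)=\widetilde P_Q(\zb_Q)-\lambda\|\zb-\zb_Q\|_1
\]
is small. It satisfies $u_Q\ge g-2\varepsilon$ on $Q$, while on all of $\RR^d$
\[
u_Q(\zb)\le g(\zb_Q)+2\varepsilon-\lambda\|\zb-\zb_Q\|_1\le g(\zb)+3\varepsilon .
\]
The cubes cover $[0,1]^d$, and $g$ vanishes elsewhere. Consequently
\begin{equation}\label{eq.max}
\big|\max_Q(u_Q)_+-g_+\big|\le3\varepsilon\qquad\text{on }\RR^d .
\end{equation}
Let $\cU_{i,\sigma}$ be the family $\{u_Q\}$ obtained from $g=\sigma g_i$, and define
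\begin{equation}\label{eq.fbar}
\bar f=\sum_{\sigma=\pm1}\sigma\sum_{i=1}^m\ \max_{u\in\cU_{i,\sigma}}(u\circ\phi_i-\pi_i)_+ .
\end{equation}
For $b\ge0$, the quantity $(t-b)_+=(t_+-b)_+$ is a nondecreasing $1$-Lipschitz function of $t_+$. By \eqref{eq.max}, corresponding terms of \eqref{eq.decomp} and \eqref{eq.fbar} thus differ by at most $3\varepsilon$. Hence $|\bar f-f^*|\le6m\varepsilon$ on $\cM$.

\medskip
\noindent\textbf{Step 4: Computing $\bar f$ with residual blocks.}
Pad $\xb$ with six zero channels. The first channel will always contain $\xb$. We call the top entries $\vb=(v_1,\dots,v_6)$ of the other channels \emph{registers}; their remaining entries play no role. The following lemma is proved in Appendix \ref{app.block}.

\begin{lemma}\label{lem.block}
Let $A(\xb)=\sum_{t=1}^D(x_t\wb_t+\bb_t)$, where the vectors $\wb_t,\bb_t$ have dimension $O(1)$ and entries $O(1)$. Let $G$ be small. For each $j$, one residual block performs the update
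\[
v_j\leftarrow v_j+G(A(\xb),\vb)_+
\]
and leaves $\xb$ and the other registers unchanged. It has $D+O(\log(1/\varepsilon))$ layers, filters of size at most $2$, $O(1)$ channels, and parameters of size $O(1)$. If $G$ depends only on $\vb$, then $O(\log(1/\varepsilon))$ layers with filters of size $1$ suffice.
\end{lemma}

The map $A_i=(\phi_i,\psi_{i1},\dots,\psi_{im})$ has the required form, because the entries of $V_i$ lie in $[-1,1]$ and those of the centers lie in $[-B,B]$. Each $u\circ\phi_i-\pi_i$ is a small function of $A_i(\xb)$.

Assign two registers $S_\sigma,Y_\sigma$ to each sign $\sigma$. Process the charts in turn, with $Y_\sigma=S_\sigma$ at the start of each. For chart $i$, use one block for each $u\in\cU_{i,\sigma}$ to perform
\[
Y_\sigma\leftarrow Y_\sigma+\big(S_\sigma+u(\phi_i(\xb))-\pi_i(\xb)-Y_\sigma\big)_+
=\max\big(Y_\sigma,\ S_\sigma+u(\phi_i(\xb))-\pi_i(\xb)\big).
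\]
After these blocks, $Y_\sigma-S_\sigma$ equals the $(i,\sigma)$ maximum in \eqref{eq.fbar}. One more block performs $S_\sigma\leftarrow S_\sigma+(Y_\sigma-S_\sigma)_+$. This adds the maximum to $S_\sigma$ and restores $Y_\sigma=S_\sigma$.

At the end, the output layer returns $S_{+1}-S_{-1}=\bar f(\xb)$, so $\kappa_2=1$. The number of blocks is $\sum_{i,\sigma}(|\cU_{i,\sigma}|+1)=O(\varepsilon^{-d/s})$. All bounds are uniform in $f^*$, and adding identity blocks makes the number of blocks independent of $f^*$. \qed

\section{Conclusion}\label{sec.concl}

The approximation theorem of \cite{LCZL} reduces to formula \eqref{eq.fbar}, which a ConvResNet evaluates with one block per cube. Chart selection contributes no error, so Lipschitz continuity of the target is not needed and $s>d/p$ suffices. The ambient dimension enters the construction only through the $D$ layers that evaluate a bounded number of affine functions. The classification theorem then needs only interpolation and a count of parameters. We do not claim that its exponent is optimal.

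\appendix

\section{Proof of Theorem \ref{thm.class}}\label{app.class}

Put
\[
N=\lceil n^\alpha/D\rceil+2,\qquad\varepsilon=1/N,\qquad R=\log(N-1),\qquad a=1\vee(d/s),
\]
so that $\alpha=1/(2+2a)$. The loss of any function bounded by $R$ lies in $[0,\log N]$.

\paragraph{A network with small risk.}
Theorem \ref{thm.approx} gives residual blocks $\bar\eta$, with $M_1=O(N^{d/s})$, after which $\tilde\eta(\xb)=S_{+1}-S_{-1}$ is within $\varepsilon$ of $\eta(\xb)$. Two registers are still zero. Let
\[
h(t)=-R+\sum_{j=1}^{N-2}\Big(\logit\tfrac{j+1}N-\logit\tfrac jN\Big)\clip_{[0,1]}\big(N(t-\tfrac jN)\big).
\]
The coefficients lie in $[0,2\log2]$, so every summand is small and nonnegative. The same holds for the constant $R$. By Lemma \ref{lem.block}, $M_2=N-1$ blocks with filters of size $1$ place the sum, evaluated at $t=\tilde\eta(\xb)$, in one free register and $R$ in the other. These blocks form $\bar h$. Take identity blocks in $\bar g_1$ and $\bar g_2$, and let the output layer subtract the two registers. Since $|h|\le R$, this shows that $f_0=h\circ\tilde\eta$ belongs to $\cC^{(n)}$, with sizes as in the theorem.

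The function $\logit^{-1}\circ h$ is nondecreasing, takes values in $[\varepsilon,1-\varepsilon]$, and fixes $j/N$ for $1\le j\le N-1$. It is therefore within $\varepsilon$ of $\clip_{[0,1]}$. So $\zeta=\logit^{-1}f_0$ satisfies $|\zeta-\eta|\le2\varepsilon$ and $\zeta(1-\zeta)\ge\varepsilon/2$. Using $\log t\le t-1$ and $0\log0=0$, we get
\begin{equation}\label{eq.bias}
\cE(f_0)-\cE^*=\EE\Big[\eta\log\frac\eta\zeta+(1-\eta)\log\frac{1-\eta}{1-\zeta}\Big]\le\EE\frac{(\eta-\zeta)^2}{\zeta(1-\zeta)}\le8\varepsilon .
\end{equation}

\paragraph{A finite net.}
Pad filters and channels with zeros, and append identity layers after the last ReLU of shorter blocks. All members of $\cC^{(n)}$ then have one common shape, with $J=O(1)$ channels and parameters in $[-\kappa,\kappa]$, where $1\le\kappa=O(1)$. The total number of layers $\Lambda$, including the output layer, satisfies
\[
N\le\Lambda=O\big(N^a(D+\log N)\big).
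\]
Each layer has $O(D)$ parameters, because $K\le D$.

Run two such networks, whose parameters differ by at most $\delta$, on the same $\xb\in\cM$. Consider the input entries and all entries computed up to layer $l$. Let $b_l$ be the maximum of $1$ and their moduli, and let $e_l$ be their largest discrepancy between the two networks. A new entry is an affine function of at most $JD$ earlier entries, possibly followed by a ReLU and the addition of one earlier entry. With $\Theta=\kappa(JD+1)+1$, this gives
\[
b_{l+1}\le\Theta b_l,\qquad e_{l+1}\le\Theta(e_l+\delta b_l),\qquad\text{and so}\qquad e_\Lambda\le\Lambda\Theta^\Lambda(1+B)\delta .
\]
Choose $\delta$ so that the last bound equals $\varepsilon$. Divide the parameter cube into cells of side at most $\delta$, and select one member of $\cC^{(n)}$ from each cell that contains one. We obtain an $\varepsilon$-net $\cN\subset\cC^{(n)}$ for the uniform norm on $\cM$, with
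\[
\log|\cN|=O\big(D\Lambda\log(1+2\kappa/\delta)\big)=O(\Lambda^2D\log D).
\]

\paragraph{The excess risk.}
Hoeffding's maximal inequality \cite[Lemma 2.2 and Section 2.5]{BLM}, applied to losses in $[0,\log N]$, states that
\[
\EE\max_{f\in\cN}\big(\cE(f)-\cE_n(f)\big)\le\log N\sqrt{\frac{\log|\cN|}{2n}} .
\]
The loss is $1$-Lipschitz, so replacing $\cN$ by $\cC^{(n)}$ increases the left side by at most $2\varepsilon$. Also $\EE\,\cE_n(\widehat f_n)\le\EE\,\cE_n(f_0)=\cE(f_0)$. Together with \eqref{eq.bias}, this yields
\begin{equation}\label{eq.risk}
\EE\,\cE(\widehat f_n)-\cE^*\le\frac{10}N+C\Lambda\log N\sqrt{\frac{D\log D}n}.
\end{equation}

If $n^\alpha>D$, then $n^\alpha/D\le N\le4n^\alpha/D$. Since $a\ge1$, it follows that $\Lambda=O(n^{a\alpha}\log n)$. As $a\alpha-\frac12=-\alpha$, the right side of \eqref{eq.risk} is $O(Dn^{-\alpha}\log^2n)$.

If $n^\alpha\le D$, then $N=3$, and the risk itself is at most $\log3\le2Dn^{-\alpha}$. \qed

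\section{Proofs of the lemmas}\label{app.lemmas}

\subsection{Proof of Lemma \ref{lem.inj}}\label{app.inj}

Suppose that $\xb\ne\xb'$ lie in the given set and $\xb'-\xb\perp T_\cb$. The first inequality in \eqref{eq.reach} gives
\[
\|\xb'-\xb\|_2\le\dist(\xb-\cb,T_\cb)+\dist(\xb'-\cb,T_\cb)<\tau .
\]
Applied again, it gives $\dist(\xb'-\xb,T_\xb)<\frac12\|\xb'-\xb\|_2$. Thus $\xb'-\xb$ makes an angle less than $\pi/6$ with $T_\xb$. The second inequality gives $\angle(T_\xb,T_\cb)<\pi/3$. So $\xb'-\xb$ makes an angle less than $\pi/2$ with $T_\cb$, a contradiction. \qed

\subsection{Proof of Lemma \ref{lem.partition}}\label{app.partition}

Since $w(g,t)$ is nondecreasing in $t$, the norm bound gives $w(g,t)\le Ct^s$ for every $q$. For $p<\infty$ it follows that
\[
\int_{[0,1]^d}|\Delta^r_\hb g|^p\le C\|\hb\|_2^{sp}.
\]
If $p=\infty$, this inequality holds with any finite exponent, and we replace $p$ by $2d/s$. Only this inequality and the continuity of $g$ are used below. Put $\beta=(s-d/p)/2>0$.

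Let $\cD_k$ be the set of closed dyadic subcubes of $[0,1]^d$ of side $2^{-k}$. For each dyadic cube $Q$, choose $P_Q$ of degree less than $r$ to minimize
\[
E(Q)=\Big(\frac1{|Q|}\int_Q|g-P_Q|^p\Big)^{1/p}.
\]
Summing \eqref{eq.whitney} over $\cD_k$ gives
\begin{equation}\label{eq.level}
\sum_{Q\in\cD_k}E(Q)^p\le C2^{kd}2^{-ksp}=C2^{-2\beta pk}.
\end{equation}

\paragraph{From mean error to uniform error.}
On polynomials of degree less than $r$, the supremum over a cube is at most $C$ times the $L^p$ mean over that cube, by finite dimensionality and scaling. If $Q'$ is a child of $Q$, then $g-P_Q$ has $L^p$ mean at most $2^{d/p}E(Q)$ on $Q'$. By minimality, so does $g-P_{Q'}$. Hence $|P_{Q'}-P_Q|\le CE(Q)$ on $Q'$.

Given $\zb\in Q$, take successive children $Q=Q_0\supset Q_1\supset\cdots$ containing $\zb$. The same comparison, with the constant $g(\zb)$ in place of $P_Q$, gives $|P_{Q_j}(\zb)-g(\zb)|\le C\sup_{Q_j}|g-g(\zb)|\to0$. Telescoping yields
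\begin{equation}\label{eq.tele}
|g(\zb)-P_Q(\zb)|\le C\sum_{j\ge0}E(Q_j).
\end{equation}

\paragraph{Counting bad cubes.}
Call $Q$ \emph{bad} if $\sup_Q|g-P_Q|>\varepsilon$, and let $n_k$ be the number of bad cubes in $\cD_k$. By \eqref{eq.tele}, for a small enough constant $c$, every bad $Q\in\cD_k$ contains some $Q'\in\cD_{k+j}$, $j\ge0$, with $E(Q')>c\varepsilon2^{-\beta j}$. Each such $Q'$ lies in only one cube of $\cD_k$. Therefore \eqref{eq.level} gives
\[
n_k\le\sum_{j\ge0}\frac{C2^{-2\beta p(k+j)}}{(c\varepsilon2^{-\beta j})^p}\le C\varepsilon^{-p}2^{-k(sp-d)} .
\]
In particular, $n_k=0$ once $2^k>(C\varepsilon^{-p})^{1/(sp-d)}$. Use this bound when $2^k>\varepsilon^{-1/s}$, and the trivial bound $n_k\le2^{kd}$ otherwise. Both geometric series sum to $O(\varepsilon^{-d/s})$.

Now start from $[0,1]^d$ and repeatedly replace each bad cube by its $2^d$ children. The process ends with at most $1+2^d\sum_kn_k=O(\varepsilon^{-d/s})$ cubes. None of them is bad, and each has side at least $\varepsilon^C$. \qed

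\subsection{Proof of Lemma \ref{lem.poly}}\label{app.poly}

The tent map $\theta(t)=2t_+-4(t-\frac12)_+$ sends $[0,1]$ to itself and satisfies $4t(1-t)=\theta(t)+\theta(t)(1-\theta(t))$ there. Iterating this identity gives
\[
\Big|t^2-t+\sum_{j=1}^k4^{-j}\theta^{\circ j}(t)\Big|\le4^{-k}\qquad(0\le t\le1).
\]
A network of depth $O(k)$ evaluates this approximation of $t^2$ by carrying $t$, the current iterate and the partial sum. Its width and weights are $O(1)$.

The formula $tt'=2(\frac{t+t'}2)^2-\frac12t^2-\frac12t'^2$, followed by $\clip_{[0,1]}$, then gives products on $[0,1]^2$ with error at most $3\cdot4^{-k}$. A monomial needs fewer than $r$ products, and their errors at most add because all factors lie in $[0,1]$. The polynomial has $O(1)$ coefficients, each $O(1)$ by finite dimensionality. So $k=O(\log(1/\varepsilon))$ suffices. \qed

\subsection{Proof of Lemma \ref{lem.block}}\label{app.block}

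Inside the block, store each signed channel $Z$ as the pair $Z_+,(-Z)_+$. A layer can then compute any affine convolution, with twice as many channels and the same bound on the parameters.

The first $D$ layers copy the six register channels and compute, in rows $t=1,\dots,D$ of further channels,
\[
H^{(l)}_t=x_t\wb_{D+1-l}+\bb_{D+1-l}+H^{(l-1)}_{t+1}\qquad(l=1,\dots,D),
\]
where $H^{(0)}=0$ and $H^{(l)}_{D+1}=0$. They also carry $\xb$ along. The coefficients do not depend on $t$, so each step is a convolution of size $2$. By induction,
\[
H^{(l)}_{D+1-l}=\sum_{t=D+1-l}^D(x_t\wb_t+\bb_t).
\]
After $D$ layers, the first row therefore contains $A(\xb)$ and $\vb$.

A filter of size $1$ applies a feedforward layer to each row separately. So $O(\log(1/\varepsilon))$ further layers evaluate $G$ in the first row. The last of them writes $G_+$ into the channel of $v_j$ and zero into the other six channels. The skip connection completes the update. If $G$ depends only on $\vb$, omit the first $D$ layers. \qed

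\end{document}
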